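# When Do Extra Scales Hurt? Multi-scale Low Rank Denoising without Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-scale low rank decomposition of Ong and Lustig writes a matrix as a sum of block-wise low rank components. Its guarantees assume incoherence, some form of which is needed to tell the components apart. We ask what happens when only their sum is wanted: can offering the convex program more scales make it a worse denoiser? The answer depends on the partition. If only the rows are decimated, the program attains the parametric error rate for every signal, up to the number of scales times the logarithm of the signal-to-noise ratio, and this logarithm is necessary. If both sides are decimated, almost all denoising ability can be lost. We construct a well conditioned $N\times N$ matrix, of rank at most $N^\epsilon$ and polynomial size, on which the squared error is at least $\sigma^2N^{2-\epsilon}$ at every regularization level. Singular value thresholding achieves $O(\sigma^2N^{1+\epsilon})$ on the same matrix. Such an example exists for all weights within constant factors of the recommended ones.

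## I. Introduction

Data matrices are often correlated over regions of many different sizes. Ong and Lustig [1] model this by a sum of components, each of low rank on the blocks of one partition, and find the components by minimizing a weighted sum of block-wise nuclear norms. The user supplies all plausible scales, and the program chooses among them.

The theory in [1] concerns the individual components. Its exact recovery theorem assumes incoherence between scales, and its noisy theorem adds spikiness constraints to the program. For denoising and compact representation, however, only the sum matters, and the sum is always identifiable. One might therefore expect that no assumption is needed, and that unused scales are harmless.

In this paper, we test this expectation on the two kinds of partition described in [1]. For one-sided partitions, Section III confirms it up to logarithmic factors, with no condition on the signal, and shows that the dependence on the signal-to-noise ratio is sharp. For two-sided partitions, Section IV shows that it fails by almost the largest possible margin. On a signal that is simply of low rank, the program can be nearly as inaccurate as the raw data.

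### Related work

Guarantees for convex matrix decomposition assume incoherence [2]–[4], random relative orientation [5], or a separation between error cones [6]. The closest result is that of Agarwal, Negahban and Wainwright [7], which [1] extends to many scales. It replaces incoherence by a spikiness constraint, and pays an error term that grows with the spikiness and persists as the noise vanishes. Our upper bound for the sum has neither the constraint nor this term. To our knowledge, it is new even for the two-scale outlier pursuit program [4]. Its proof builds on the fact that Sylvester equations nearly preserve low rank; see [8].

The Lasso is known to predict poorly on specially chosen designs [9], [10]. Here the dictionary is fixed, and only the signal can be chosen. We pass from subgradients to error bounds through a version of the noise barrier and large signal bias of Bellec [11].

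Tanner, Thompson and Vary [12] relate low rank + sparse decomposition to matrix rigidity. Our use of Kronecker products is inspired by work on the rigidity and sign rank of Hadamard matrices [13], [14]. A matrix with Hadamard signs is a natural candidate for a bad signal, but its rank is at least $\sqrt N$ [14]. We use the intermediate scales to reach rank $N^\epsilon$.

## II. Problem Formulation

We observe $Y=X+Z\in\mathbb R^{M\times N}$, where $Z$ has independent $N(0,\sigma^2)$ entries. Let $P_1,\dots,P_L$ be nested partitions, from fine to coarse, with blocks of size $m_i\times n_i$ and weights $\lambda_i>0$. For $b\in P_i$, we write $\lambda_b=\lambda_i$ and let $W_b$ be the restriction of a matrix $W$ to $b$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Constants $c,C>0$ are universal unless stated otherwise. The weights recommended in [1] are

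$$\lambda_i=\sqrt{m_i}+\sqrt{n_i}+\sqrt{\log\big(MN/\max(m_i,n_i)\big)}.\tag{1}$$

For $t>0$, the *multi-scale denoiser* is $\hat X_t=\sum_i\hat X^{(i)}$, where the components minimize

$$\frac12\Big\|Y-\sum_iX^{(i)}\Big\|_F^2+t\sum_i\sum_{b\in P_i}\lambda_b\|X^{(i)}_b\|_*.$$

The sum is unique. We also set $\hat X_0=Y$. The noisy program used in [1] leaves the Frobenius norm unsquared, and returns $\hat X_t$ for a data-dependent $t\ge0$. Our lower bounds hold for all $t$ at once, so they cover it.

The dual unit ball of the multi-scale norm is

$$K=\{Q:\|Q_b\|\le\lambda_b\text{ for all blocks }b\}.$$

With $\hat Q=(Y-\hat X_t)/t$, the optimality conditions are

$$\hat Q\in K,\qquad\langle\hat Q_b,\hat X^{(i)}_b\rangle=\lambda_b\|\hat X^{(i)}_b\|_*\quad(b\in P_i).\tag{2}$$

We measure the complexity of a signal by

$$\operatorname{df}(X)=\min_{X=\sum_iX^{(i)}}\ \sum_i\sum_{b\in P_i}\lambda_b^2\operatorname{rank}X^{(i)}_b.$$

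Under (1), a rank-one block costs about its $m_i+n_i$ parameters, plus a logarithm for its location. The benchmark for the squared error is thus $\sigma^2\operatorname{df}(X)$.

## III. Theoretical Analysis for One-sided Partitions

In this section, $L\ge2$ and every block has all $N$ columns, as in the face experiment of [1]. Here the incoherence condition of [1] fails whenever two nested blocks both carry signal. Indeed, if $u$ is a left singular vector of the finer component and $v$ is a right singular vector of the coarser one, then $uv^\top$ lies in both tangent spaces.

### A. Balanced weights

We call the weights *$\Gamma$-balanced at scale $j<L$* if

$$\lambda_j\le\Gamma\lambda_i\quad(i\le j),\qquad\lambda_{j+1}\sqrt{m_i/m_{j+1}}\le\Gamma\lambda_i\quad(i>j).\tag{3}$$

When $L=2$, all weights are $1$-balanced.

The weights (1) are $2$-balanced for every $L$. To see this, write $\lambda_i=\sqrt{m_i}+w_i$, where $w_i$ is non-increasing. Take the largest $j<L$ with $\sqrt{m_j}\le w_j$, or $j=1$ if there is none. Unless $j=1$, we have $\lambda_j\le2w_j$. Unless $j=L-1$, we have $\lambda_{j+1}\le2\sqrt{m_{j+1}}$. These give the two halves of (3), and the excepted cases are trivial.

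### B. Main Result

**Theorem III.1.** *Let the weights be $\Gamma$-balanced at scale $j$, and suppose that $\|Z_b\|\le t\lambda_b/(2\Gamma)$ for all $b\in P_j\cup P_{j+1}$. For any $X\ne0$, put $\rho=\|X\|_F^2/(t^2\operatorname{df}(X))$. Then every minimizer satisfies*

$$\sum_{b\in P_i}\lambda_b^2\operatorname{rank}\hat X^{(i)}_b\le C\Gamma^2\operatorname{df}(X)\log(2+\rho)\qquad(i=1,\dots,L),\tag{4}$$

$$\|\hat X_t-X\|_F^2\le C\Gamma^2L\,t^2\operatorname{df}(X)\log(2+\rho).\tag{5}$$

*For the weights (1), with probability at least $1-2e^{-N/2}$, the hypotheses hold with $\Gamma=2$ for all $t\ge8\sigma$.*

Thus the returned decomposition is both accurate and compact, although it need not resemble the one that generated $X$. Since $t\hat Q$ is the projection of $Y$ onto $tK$, replacing $X$ by any $X'$ changes the error norm by at most $\|X-X'\|_F$. So (5) extends to signals that only approximately fit the model.

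The logarithm cannot be removed.

**Theorem III.2.** *Let $N$ be a large power of two and $M=N^4$. Use the block heights $1,N,M$ and the weights (1). For every power of two $d\in[\log N,N]$, there is an $X$ with $\operatorname{df}(X)\le CM$ and $\|X\|_F\le\sigma e^{Cd}$ such that, with probability at least $1-e^{-N}$,*

$$\inf_{t\ge0}\|\hat X_t-X\|_F^2\ge c\,\sigma^2Md.$$

For $t=8\sigma$, this matches (5) up to a constant. The proofs are in Appendices A and B.

## IV. Theoretical Analysis for Two-sided Partitions

Now let $M=N$ be a power of two, and use the dyadic squares of sides $m=1,2,4,\dots,N$. We write $\lambda(m)$ for the weight of side $m$, and assume only that

$$\sqrt m\le\lambda(m)\le\Gamma\sqrt{\max(m,\log N)}.\tag{6}$$

The weights (1) satisfy this with $\Gamma=4$. Omitting a scale is equivalent to giving it the weight of the next coarser one. So (6) also covers sides $1,4,16,\dots,N$, or any other bounded dyadic spacing.

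### A. A rank-one example

A strong signal is shrunk along a subgradient of the norm. We therefore look for a low rank matrix whose subgradients all have large Frobenius norm.

Consider first just the sides $1$ and $k$, with weights $1$ and $\sqrt k$, and let $O$ be a $k\times k$ Hadamard matrix. For $u_i=9^{-3i}$ and $v_i=9^{-i}$, we can write $uv^\top=S+H$, where $S$ is triangular with a dominant positive diagonal and $H$ is positive definite. Then $SO$ has the signs of $O$, and $HO$ has the polar factor of $O$. Hence $O$ is the only subgradient at the rank-one matrix $uv^\top O$.

This example needs a signal exponentially large in $k$. We will keep $k$ bounded and repeat the mechanism across $\Theta(\log N)$ scales. Each repetition multiplies the side by about $k$, the rank by at most five, and the required signal strength by a constant.

### B. Main Result

**Theorem IV.1.** *For every $\epsilon\in(0,1)$ and $\Gamma\ge1$, there are $C_0,N_0$ with the following property. For $N\ge N_0$ and any weights satisfying (6), there is a matrix $X$ with*

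$$\operatorname{rank}X\le N^\epsilon,\qquad\|X\|\le\sigma N^{C_0},$$

*whose nonzero singular values lie within a factor $\sqrt2$ of each other, such that, with probability at least $1-e^{-N}$,*

$$\inf_{t\ge0}\|\hat X_t-X\|_F^2\ge\sigma^2N^{2-\epsilon}.$$

The coarsest scale alone achieves squared error $O(\sigma^2N^{1+\epsilon})$ on this matrix [15]. The raw data achieve about $\sigma^2N^2$, so the exponent $2$ is the largest possible. The proof is in Appendix C.

## V. Discussion

The two kinds of partition behave very differently once incoherence is dropped. At polynomial signal-to-noise ratio, extra scales cost at most logarithmic factors on one-sided partitions, but can cost a factor $N^{1-\epsilon}$ on two-sided ones. In the second case, some further assumption is needed even to estimate a well conditioned signal with a single component.

These are worst-case statements. The exponent $C_0$ in our construction is very large, and we make no claim about typical data or about cycle spinning. We also do not know whether the factor $L\le1+\log_2M$ in (5) is necessary, or whether the constant $8$ in Theorem III.1 can be lowered to $1$.

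## Appendix A: Proof of Theorem III.1

We start with a lemma that converts spectral bounds into Frobenius bounds.

**Lemma A.1.** *On a one-sided partition, let $W=\sum_iW^{(i)}$ and $r_b=\operatorname{rank}W^{(i)}_b$ for $b\in P_i$. If $\|W_b\|\le\theta\lambda_b$ whenever $r_b>0$, then $\|W\|_F^2\le\theta^2\sum_b\lambda_b^2r_b$.*

*Proof.* Let $\mathcal V_b$ be the sum of the row spaces of the components on $b$ and on its ancestors. Let $E_b$ project onto the orthogonal complement, within $\mathcal V_b$, of the space of the parent block (zero at the coarsest scale). Then $\operatorname{rank}E_b\le r_b$. Each row of $W$ lies in the orthogonal sum of the ranges of $E_b$ over the blocks containing it. Hence $\|W\|_F^2=\sum_b\|W_bE_b\|_F^2\le\sum_br_b\|W_b\|^2$. ∎

*Proof of Theorem III.1.* Put $|W|=\max_{b\in P_j\cup P_{j+1}}\|W_b\|/\lambda_b$. A finer block lies inside a block of $P_j$, and a coarser block is a stack of $m_i/m_{j+1}$ blocks of $P_{j+1}$. So (3) gives

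$$\|W_b\|\le\Gamma|W|\lambda_b\quad\text{for every block }b.\tag{7}$$

In the same way, we can merge the fine components of $X$ into scale $j$ and cut the coarse ones down to scale $j+1$. This gives a decomposition on these two scales with $\sum_b\lambda_b^2r_b\le\Gamma^2\operatorname{df}(X)$.

*A Sylvester equation.* Let $\hat X^{(i)}_b=USV^\top$ be a reduced SVD. By (2), $\hat Q_bV=\lambda_bU$ and $\hat Q_b^\top U=\lambda_bV$. Therefore

$$\hat X^{(i)}_b=(USU^\top/\lambda_b)\,\hat Q_b=\hat Q_b\,(VSV^\top/\lambda_b).$$

Use the first form for $i\le j$ and the second for $i>j$. Summing gives $Y=\mathcal T\hat Q$, where

$$(\mathcal TW)_B=tW_B+A_BW_B+W_B\Lambda_B\qquad(B\in P_{j+1}).$$

Here $A_B,\Lambda_B\succeq0$, and $A_B$ is block diagonal along $P_j$. The formula

$$(\mathcal T^{-1}W)_B=\int_0^\infty e^{-ts}e^{-sA_B}W_Be^{-s\Lambda_B}\,ds$$

shows that $|\mathcal T^{-1}W|\le|W|/t$.

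Let $G=\mathcal T^{-1}X$, so that $\hat Q-G=\mathcal T^{-1}Z$. By (7), $\|\hat Q_b-G_b\|\le\lambda_b/2$ for all $b$. Thus $\|G_bv\|\ge\lambda_b/2$ for each column $v$ of $V$, and for every $i$,

$$\sum_{b\in P_i}\lambda_b^2\operatorname{rank}\hat X^{(i)}_b\le4\|G\|_F^2.\tag{8}$$

*Bounding $G$.* For $\tau\ge t$, let $\Pi_\tau$ multiply each $W_B$ on the left and right by the spectral projections of $A_B$ and $\Lambda_B$ onto $[0,\tau]$. These are nested orthogonal projections that commute with $\mathcal T$. We have $\mathcal T\succeq t$ everywhere, and $\mathcal T\succeq\tau$ on the kernel of $\Pi_\tau$.

The left projections are block diagonal along $P_j$. So $\Pi_\tau$ increases neither $|\cdot|$ nor block ranks at scales $j$ and $j+1$. From $X=\mathcal T\hat Q-Z$, we get

$$|\Pi_\tau X|\le t+2\tau+t/2\le4\tau.$$

Lemma A.1 now gives $\|\Pi_\tau X\|_F^2\le16\tau^2\Gamma^2\operatorname{df}(X)$. With $\tau_k=2^kt$, it follows that

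$$\|G\|_F^2\le\frac{\|\Pi_{\tau_0}X\|_F^2}{\tau_0^2}+\sum_{k=1}^d\frac{\|\Pi_{\tau_k}X\|_F^2}{\tau_{k-1}^2}+\frac{\|X\|_F^2}{\tau_d^2}\le\big(64\Gamma^2(d+1)+4^{-d}\rho\big)\operatorname{df}(X).$$

Taking $d=\lceil\log_4(2+\rho)\rceil$ and using (8) proves (4).

*The error.* By (7), $\hat X_t-X=Z-t\hat Q$ lies in $\frac32tK$. By (8), its complexity is at most $\operatorname{df}(X)+4L\|G\|_F^2$. Lemma A.1 gives (5).

*The probability.* Let $\ell_i$ be the logarithm in (1), so that $|P_i|\le e^{\ell_i}$. We use the Gaussian bound [16]

$$\Pr\{\|Z_b\|>\sigma(\sqrt{m_i}+\sqrt N+x)\}\le e^{-x^2/2}.$$

It gives $\Pr\{\|Z_b\|>2\sigma\lambda_b\}\le e^{-N/2-2\ell_i}$. A union bound over the two scales completes the proof. ∎

## Appendix B: Proof of Theorem III.2

For any family of partitions and any $Q\in K$, define the convex cone

$$\mathcal N(Q)=\{W:\langle W,Q-Q'\rangle\ge0\text{ for all }Q'\in K\}.$$

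Duality of the nuclear and spectral norms gives the following rule.

**(R)** Let $H\succeq0$ have its range in the left singular space of $Q_b$ for the singular value $\lambda_b$. Then $HQ_b$, padded with zeros, belongs to $\mathcal N(Q)$. The same holds for $Q_bH$ and the right singular space.

Both lower bounds use the next lemma.

**Lemma B.1.** *Suppose that all elements of $K$ have Frobenius norm at most $\Gamma\sqrt{MN}$. Let $Q\in K$, $F\neq0$ and $X_0$ satisfy*

$$\langle F,Q\rangle=\|F\|_F^2,\qquad X_0-F\in\mathcal N(Q).$$

*Put $X=RX_0$, where $R=2\Gamma\sigma MN/\|F\|_F^2$. Then, with probability at least $1-2e^{-c\|F\|_F^2/\Gamma^2}$,*

$$\inf_{t\ge0}\|\hat X_t-X\|_F\ge\frac{\sigma\|F\|_F}{16\Gamma}.$$

*Proof.* Note that $\|F\|_F\le\|Q\|_F\le\Gamma\sqrt{MN}$. By Gaussian tail bounds, with the stated probability,

$$\|Z\|_F\ge\tfrac34\sigma\sqrt{MN},\qquad\langle Z,F\rangle\le\frac{\sigma\|F\|_F^2}{16\Gamma}.$$

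Fix $t$ and let $\Delta=\hat X_t-X$. If $\|\Delta\|_F\ge\frac12\sigma\sqrt{MN}$, which includes the case $t=0$, we are done. Otherwise, $t\hat Q=Z-\Delta$ implies $t\ge\sigma/(4\Gamma)$. By (2), $\langle\hat X_t,\hat Q-Q\rangle\ge0$, so

$$R\langle F,Q-\hat Q\rangle\le\langle X,Q-\hat Q\rangle\le\langle\Delta,\hat Q-Q\rangle\le\Gamma\sigma MN.$$

Hence $\langle F,\hat Q\rangle\ge\|F\|_F^2/2$, and

$$\|\Delta\|_F\|F\|_F\ge\langle t\hat Q-Z,F\rangle\ge\frac{\sigma\|F\|_F^2}{16\Gamma}.\qquad∎$$

*Proof of Theorem III.2.* For $1\le i,l\le d$, set

$$\theta_i=256^i,\qquad k_{il}=\frac{2\sqrt{\theta_i\theta_l}}{\theta_i+\theta_l}\le2\cdot16^{-|i-l|},$$

and let $\Theta=\operatorname{diag}(\theta_i)$. We apply a symmetric Sinkhorn scaling [17]. The minimizer of $\frac12\sum k_{il}^2x_ix_l-\sum\log x_i$ over $x>0$ satisfies $x_i\sum_lk_{il}^2x_l=1$. Since $k_{ii}=1$, this forces $x_i\le1$. The matrix $W_{il}=\sqrt{x_ix_l}\,k_{il}$ therefore has unit rows and columns, and $\|W\|\le19/15$. Moreover, $\Theta W+W\Theta$ has rank one.

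Let $p$ be the largest multiple of $d$ with $p\lambda_1^2\le\lambda_3^2$, and put $\omega^2=(\lambda_3^2-p\lambda_1^2)/d<\lambda_1^2$. For large $N$, (1) gives $p+d\le M/N$ and $\lambda_2\ge\frac{19}{15}\lambda_1$.

We define $Q$ and $X_0$ on the top left $d\times d$ corners of $p+d$ blocks of $P_2$, and set them to zero elsewhere.

- On $p$ of these blocks, $Q_B=\lambda_1WD_B$ and $(X_0)_B=\Theta Q_B+Q_B\Theta$. Here $D_B$ is diagonal, and its diagonal runs cyclically through the rows of a Hadamard matrix of order $d$.
- On the other $d$ blocks, $Q_B=\omega I$ and $(X_0)_B=Q_B\Theta$.

The signs cancel the off-diagonal entries of $W^\top W$, so $Q^\top Q=\lambda_3^2I_d\oplus0$. The constraints at the two finer scales also hold, so $Q\in K$. Each nonzero row in the first $p$ blocks has norm $\lambda_1$. Rule (R), applied to these rows and to $Q(\Theta-I)$, gives $X_0-Q\in\mathcal N(Q)$.

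The first $p$ blocks of $X_0$ have rank one, so $\operatorname{df}(X_0)\le(p+d^2)\lambda_2^2\le CM$. Apply Lemma B.1 with $F=Q$ and $\Gamma=2$, noting that $\|F\|_F^2=d\lambda_3^2\ge dM$. Finally, $R\le4\sigma N$ and $\|X_0\|_F\le2\cdot256^d\|Q\|_F$. Since $d\ge\log N$, we have $\|X\|_F\le\sigma e^{Cd}$. ∎

## Appendix C: Proof of Theorem IV.1

Three lemmas prepare an induction over scales. The first replaces the Hadamard matrix of Section IV-A by a matrix whose norm can be prescribed, which lets us treat arbitrary weights. Concatenating Hadamard matrices in this way is a known device [18].

Let $p\ge11$ be a prime with $p\equiv3\pmod8$. By Paley's theorem [19], there is a Hadamard matrix of order $q=p+1$. Let $a$ be the power of two in $(q/2,q)$, let $s\ge1$, and put $n=a^s$.

**Lemma C.1.** *For every real $\kappa\ge32a4^sn$, there are $\beta\in[0,1/4]$ and a matrix $O$, with rows $0,\dots,n-1$ and between $n$ and $2\kappa$ columns, such that:*

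1. *$OO^\top=\kappa I$.*
2. *There are disjoint nonempty sets $J_0,\dots,J_{n-1}$, each consisting of identical columns, with $O_{ij}=\beta$ for $j\in J_i$. All other entries are $\pm1$, and each row has at least $\kappa/2$ of them.*
3. *A submatrix on at most $w$ consecutive rows and $w$ consecutive columns has squared norm at most $9qw$.*

*Proof.* Use the classical doubling construction

$$W_1=0,\qquad W_{2k}=\begin{pmatrix}W_k&W_k+I\\W_k-I&-W_k\end{pmatrix}.$$

By induction, $W_k$ is antisymmetric, has entries $\pm1$ off the diagonal, and satisfies $W_kW_k^\top=(k-1)I$. So $W_n+\beta I$ has orthogonal rows of squared norm $n-1+\beta^2$. Its dyadic blocks of side $w$ have the form $\pm W_w+\beta'I$ with $|\beta'|\le1$, so their squared norm is at most $w$.

Put $\nu=16\cdot4^s$, and write

$$\kappa=\nu(n-1+\beta^2)+4^sz,\qquad z\in\mathbb Z,\quad0\le\beta<1/4.$$

The integers $a'=a/4$ and $q'=q/4$ are coprime. Successive reduction modulo $a'$ gives integers $z_i$ with

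$$z=\sum_{i=0}^sz_ia'^{\,i}q'^{\,s-i},\qquad0\le z_i<a'\quad(i<s).$$

Since $4^sz\ge\kappa-\nu n\ge saq^s$, we have $z\geq sa'q'^{\,s}$, and so $z_s\ge0$.

Thus $4^sz$ is a sum of numbers $a^iq^{s-i}\ge n$. Each is the order of a Kronecker product of Hadamard matrices of orders $a$ and $q$. Form $O$ by concatenating the first $n$ rows of these products with $\nu$ copies of $W_n+\beta I$. There are at most $\kappa+\nu$ columns, and each row has $\kappa-\nu\beta^2$ entries $\pm1$. This proves claims 1 and 2.

For claim 3, note that a piece of order greater than $w$ splits into blocks of some side $w'\in[w,qw]$, each of squared norm at most $w'$. The submatrix meets at most $2\times2$ of these. So its part in any one piece has squared norm at most $4qw$, a bound that is trivial for smaller pieces. At most two pieces are met in only some of their columns. The remaining pieces contribute at most their total width, which is at most $w$. ∎

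Call a position $(i,j)$ of $O$ *active* if $i\ne0$ and $j\notin J_i$.

**Lemma C.2.** *There are $n\times n$ matrices $S=S_E-H$ and $D=D_E+B$, and a number $\gamma\in(0,1)$ depending only on $n$, such that:*

1. *$SO$ and $DO$ vanish off the active positions. At active positions,*
$$\gamma\le O_{ij}(DO)_{ij}\le O_{ij}(SO)_{ij}.$$
2. *The row and column spaces of $S_E$ and $D_E$ lie in a subspace $E$ of dimension at most $5$, and $\|S_E\|+\|D_E\|\le1$.*
3. *$B$ is antisymmetric, $Be_0=0$, and $H\succeq\|B\|(I-e_0e_0^\top)$.*

*Proof.* Let $\delta=1/9$ and $\zeta=\delta^{4n}/16$. For $i,l\ge1$, set

$$u_i=\delta^{3i},\qquad v_i=\delta^i,\qquad B_{il}=\zeta\operatorname{sgn}(l-i)v_iv_l,$$

$$H_{ii}=\tfrac12\delta^{4i},\qquad H_{il}=\delta^{2i+2l+|i-l|}\quad(i\ne l).$$

All entries with an index $0$ are zero. Since $2\sum_{k\ge1}\delta^k=1/4$, diagonal dominance after rescaling gives $H\succeq\frac14\operatorname{diag}(\delta^{4i})$ on $e_0^\perp$. As $\|B\|\le\zeta$, claim 3 follows.

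Let $T$ be either $uv^\top-H$ or $\zeta vv^\top+B$. Both are upper triangular, with $|T_{il}|\le2\delta^{l-i}T_{ii}$ for $l>i$. Hence

$$|(TO)_{ij}-T_{ii}O_{ij}|\le T_{ii}/4.$$

Set $f_0=0$. For $i\ge1$, set $f_i=O_{0j}(TO)_{ij}$, where $j$ is any element of $J_i$. Then $|f_i|\le T_{ii}/2$. The matrix $(T-fe_0^\top)O$ vanishes off the active positions. At an active position, its entry times $O_{ij}$ lies in $[T_{ii}/4,2T_{ii}]$.

Let $S$ and $D$ be the two matrices $T-fe_0^\top$, with correction vectors $f$ and $f'$. At active positions,

$$\gamma:=\zeta\delta^{2n}/4\le O_{ij}(DO)_{ij}\le2\zeta=\delta^{4n}/8\le O_{ij}(SO)_{ij}.$$

Finally, $S_E=uv^\top-fe_0^\top$ and $D_E=\zeta vv^\top-f'e_0^\top$. The vectors $u,v,f,f'$ have norm below $1/8$, so claim 2 holds with $E=\operatorname{span}(u,v,f,f',e_0)$. ∎

Under (6), some scales may be redundant, so we select those to be used. Call a side $m$ *good* if

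$$\lambda(m)\le\Gamma\sqrt m\qquad\text{and}\qquad\lambda(m)\le\lambda(m')\max(1,m/m')\ \text{ for all sides }m'.$$

**Lemma C.3.** *For every side $\mu\ge\log N$, there is a good side in $[\mu/\Gamma^2,\Gamma^2\mu]$.*

*Proof.* Let $m$ minimize $\phi(m)=\lambda(m)\max(1,\mu/m)$. By (6),

$$\max(\sqrt m,\mu/\sqrt m)\le\phi(m)\le\phi(\mu)\le\Gamma\sqrt\mu.$$

This gives the range of $m$ and the bound $\lambda(m)\le\Gamma\sqrt m$. The other condition follows from $\phi(m)\le\phi(m')$ and $\max(1,\mu/m')\le\max(1,\mu/m)\max(1,m/m')$. ∎

*Proof of Theorem IV.1.* Let $\ell,g,\bar k$ be, in turn, the smallest powers of two with

$$\ell\ge9q\Gamma^2,\qquad g\ge2\ell\Gamma^2,\qquad\bar k\ge32a4^sn\,g^2\Gamma^6.$$

As $s\to\infty$, the ratio $\log(n/4)/\log\bar k$ tends to $\log a/\log(4a)$. By Dirichlet's theorem, we can fix $p$ and then $s$, depending only on $\epsilon$ and $\Gamma$, so that

$$n/4\ge\bar k^{1-\epsilon/2},\qquad5\le\bar k^\epsilon.\tag{9}$$

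Let $\mu$ be the smallest power of two that is at least $\log N$, and let $h$ be maximal with $\mu\bar k^h\le N$. For $r=0,\dots,h$, let $m^{(r)}$ be the good side that Lemma C.3 assigns to $\mu\bar k^r$.

Write $K_m$ for the set of $m\times m$ matrices that obey the constraints of all sides up to $m$. Cones of $m\times m$ matrices are taken with respect to $K_m$. For $m=m^{(r)}$, we construct matrices $Q,F,\Pi,A$ such that:

- **(a)** $Q\in K_m$, and its nonzero singular values all equal $\lambda(m)$.
- **(b)** $F\in\mathcal N(Q)$ and $\langle F,Q\rangle=\|F\|_F^2\ge(n/4)^r\lambda(m)^2$.
- **(c)** $\Pi$ is an orthogonal projection of rank at most $5^r$, with range in the column space of $Q$. Also $A=-A^\top=\Pi A\Pi$ and $\|A\|\le1$.
- **(d)** $(\Pi+A)Q-\gamma^rF\in\mathcal N(Q)$.

*Base case.* Let $e$ be the constant unit vector. Take $\Pi=ee^\top$, $A=0$ and $Q=F=\lambda(m)\Pi$. A block of side $m'$ has norm $\lambda(m)m'/m\le\lambda(m')$, since $m$ is good. The other properties are immediate.

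*Inductive step, property (a).* Let $k=m^{(r+1)}/m\ge\bar k/\Gamma^4$ and

$$\kappa=\frac{\lambda(km)^2}{g^2\lambda(m)^2}\in\Big[\frac{k}{g^2\Gamma^2},\frac{\Gamma^2k}{g^2}\Big].$$

Lemma C.1 applies to this $\kappa$, and $2\kappa\ell\le k/g$. Place $O_{ij}$ at position $(\ell i,\ell j)$ of a zero matrix of side $k/g$, counting indices from zero. Tile $g\times g$ copies of the result to obtain a $k\times k$ matrix $\Omega$. Thus $\Omega=\Phi O\Psi^\top$ for zero-one matrices with $\Phi^\top\Phi=gI$ and $\Psi^\top\Psi=gI$.

Set $Q'=\Omega\otimes Q$. Its nonzero singular values equal $g\sqrt\kappa\,\lambda(m)=\lambda(km)$. The constraints of sides up to $m$ hold because $|\Omega_{ij}|\le1$. For a block of side $wm$, there are three cases.

- If $w\le\ell$, the corresponding block of $\Omega$ has at most one nonzero entry. The norm is at most $\lambda(m)\le\lambda(wm)$, since $m$ is good.
- If $\ell<w\le k/g$, Lemma C.1 bounds the squared norm by $9q(w/\ell)\Gamma^2m\le wm\le\lambda(wm)^2$.
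- If $k/g<w\le k$, the norm is $(w/k)\lambda(km)\le\lambda(wm)$, since $km$ is good.

*Property (b).* Call the copies of active positions in $\Omega$ active. Each dyadic block of side $m$ of an element of $K_{km}$ lies in $K_m=-K_m$. Therefore

$$W\in\mathcal N(Q),\ (i,j)\text{ active}\quad\Longrightarrow\quad\Omega_{ij}\,e_ie_j^\top\otimes W\in\mathcal N(Q').\tag{10}$$

Let $F'$ be the sum of these matrices over all active positions, with $W=F$. There are at least $g^2(n-1)\kappa/2\ge g^2\kappa n/4$ such positions, which proves (b).

*Property (c).* For an $n\times n$ matrix $T$, put $\tilde T=\Phi T\Phi^\top/g$. This is an isometric copy of $T$, and $\tilde T\Omega=\Phi TO\Psi^\top$. With $P_E$ the projection onto $E$, define

$$G=\tilde S_E\otimes\Pi+\tilde D_E\otimes A,\qquad\Pi'=\tilde P_E\otimes\Pi,\qquad A'=\tfrac12(G-G^\top).$$

By Lemma C.2, $G=\Pi'G\Pi'$ and $\|G\|\le1$. So (c) holds.

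*Property (d).* We have the identity

$$\Pi'+A'=\big[\tilde S\otimes\Pi+\tilde D\otimes A\big]+\big[\tilde H\otimes\Pi-\tilde B\otimes A\big]+\big[\Pi'-\tfrac12(G+G^\top)\big].$$

The product $\tilde B\otimes A$ of two antisymmetric matrices is symmetric. So the second bracket is positive semidefinite, by claim 3 of Lemma C.2. The third bracket is positive semidefinite because $\|G\|\le1$. Both have range in the column space of $Q'$. By rule (R), their products with $Q'$ lie in $\mathcal N(Q')$.

The first bracket times $Q'$ vanishes outside the active blocks. On an active block, it equals

$$\Omega_{ij}\big[(x-y)\Pi Q+y(\Pi+A)Q\big]\qquad\text{for some }x\ge y\ge\gamma.$$

By (R), (b) and (d) at stage $r$, the matrix in brackets lies in $\gamma^{r+1}F+\mathcal N(Q)$. Summing with (10) proves (d) at stage $r+1$.

*Conclusion.* Place the matrices of stage $h$ in the top left corner of an $N\times N$ zero matrix. Since $m^{(h)}$ is good, $Q\in K$, and (b) and (d) remain true. Apply Lemma B.1 to

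$$X_0=\gamma^{-h}(\Pi+A)Q.$$

By (b) and (9), for large $N$,

$$\|F\|_F^2\ge\Big(\frac N{\mu\bar k}\Big)^{1-\epsilon/2}\frac N{\bar k\Gamma^2}\ge256\Gamma^2N^{2-\epsilon}.$$

This gives the error bound and its probability. The rank of $X$ is at most $5^h\le N^\epsilon$. The matrix $XX^\top$ is a multiple of $\Pi+AA^\top$, whose nonzero eigenvalues lie in $[1,2]$. Finally, $\gamma^{-h}\le N^{\log(1/\gamma)/\log\bar k}$, so $\|X\|\le\sigma N^{C_0}$. ∎
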